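# Gradual Release (GR) - A Fourth-Root Law for Kernel Mismatch in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization is usually run with a kernel $k$ that only approximates the covariance $k^*$ of the objective. Guerra et al. measure this error by $\Delta=\sup|k-k^*|$ and bound the regret of GP-UCB in terms of it. We ask how much loss is unavoidable when the objective is a sample of $\mathcal{GP}(0,k^*)$. The theory of misspecified bandits suggests $\gamma_T^{1/2}\sqrt\Delta$, where $\gamma_T$ is the information gain of $k$. We prove that the answer is $\gamma_T^{1/4}\sqrt\Delta$. For every kernel on a finite domain, our algorithm has expected simple regret $\widetilde O(\sqrt{\gamma_T/T}+\gamma_T^{1/4}\sqrt\Delta)$, without knowing $k^*$ or $\Delta$. The exponent $1/4$ cannot be lowered, even for stationary kernels and a learner who is told $k^*$. Learners that fix their queries in advance must pay the exponent $1/2$. For an additive hierarchy, the optimal mismatch term is the sum of the children's fourth-root terms.

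## 1 Introduction

Consider an optimizer that inherits its kernel from earlier tasks, as happens when a trained child Gaussian Process (GP) is moved into a new hierarchy. Every entry of the kernel is correct to within $\Delta$, but the errors may have any pattern. The kernel may omit variation that is present, and it may predict variation that is absent. How close to the optimum can the optimizer get?

Guerra et al. [1] use this uniform mismatch to analyze their hierarchical method, Bidirectional Information Flow. For constant $\Delta$, their cumulative regret bound contains a term of order $T^3\Delta$, so it is informative only when $\Delta\ll T^{-2}$. Their setup describes the objective both as a GP sample and as a function of bounded norm in the Reproducing Kernel Hilbert Space (RKHS) of $k^*$. Under the second description, known lower bounds force a loss of about $\sqrt{\gamma_T\Delta}$. We show that the first description leads to a smaller answer.

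We introduce Gradual Release (GR), which maintains a distribution over candidate maximizers. It has three mechanisms: **(1) slow release**, which hides the fitted objective behind artificial noise and removes that noise in small steps; **(2) a trust region**, which lets no candidate's probability grow by more than a constant factor per step; and **(3) fresh fits**, which replace the surrogate at every step by one that is accurate on average under the current distribution. GR never needs a uniformly accurate surrogate.

Our contributions are: **(1)** a regret bound with mismatch term $\gamma_T^{1/4}\sqrt\Delta$ for arbitrary kernels; **(2)** a matching lower bound, and a polynomially larger lower bound for non-adaptive queries; and **(3)** the optimal dependence on child-level errors in an additive hierarchy. Optimality is in the worst case over kernels, up to logarithms of the budget and the domain size.

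## 2 Related Work

Misspecified bandit theory assumes that the objective is uniformly within $\varepsilon$ of the model. In dimension $d$ this error is amplified by $\sqrt d$, and the amplification is unavoidable up to logarithms [2, 3]. Bogunovic and Krause [4] obtain the corresponding loss $\varepsilon\sqrt{\gamma_T}$ per round for kernels. An error function $u$ can be absorbed into $k^*=k+u\otimes u$, which has mismatch $\Delta=\varepsilon^2$. Thus these results read $\sqrt{\gamma_T\Delta}$ in our units, and the lower bounds apply to RKHS balls of $k^*$. Maran and Szepesvári [5] reduce the amplification to logarithms under spectral conditions that cover Matérn kernels. We impose no such conditions.

On the Bayesian side, Simchowitz et al. [6] control the effect of a wrong prior through total variation distance. Our two priors may be mutually singular. Wang [7] studies GP-UCB with estimated parameters in a Matérn family that contains the truth. Chatterjee [8] shows that a uniform covariance error changes the expected maximum of $N$ Gaussians by $O(\sqrt{\Delta\log N})$. That result concerns the value of the maximum, while we must also locate it.

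Several of our tools are borrowed. The functional $\psi$ below is Fernique's [9]; see [10] for recent uses. Its role as a regularizer follows the duality between perturbation and regularization [11]. The noise schedule is a form of Eldan's stochastic localization [12]. Lemma 3 builds on the trace argument behind rank bounds for perturbed identity matrices [13], and both lower bounds use the nearly orthogonal features of [2, 3]. The main new step is a coupling under which fitting errors reveal almost nothing about the objective (Lemmas 4 and 5).

## 3 Methodology

**Optimization Problem and Model Description.** Let $\mathcal X$ have $N$ points. We identify functions with vectors, and the kernels $k,k^*$ with positive semidefinite matrices $K,K^*$. The kernel $k$ is fixed before the objective $f$ is drawn. A query at $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise. The learner knows $k$, $\sigma$ and the budget $T$, and finally recommends a point $\hat x$. Its expected simple and cumulative regrets are
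$$r_T=\mathbb E[\max f-f(\hat x)],\qquad R_T=\sum_{t=1}^T\mathbb E[\max f-f(x_t)].$$
For $\sigma>0$, let $\gamma_T$ be the larger of $1$ and $\max_{x_1,\dots,x_T}\frac12\log\det(I+\sigma^{-2}[k(x_i,x_j)])$. The letters $C,c$ denote positive absolute constants.

**Splitting the Kernel.** A *$(d,\delta)$-split*, with $d\ge1$, is a decomposition $K=K_0+K_1$ into positive semidefinite matrices such that $\operatorname{rank}K_0\le d$ and $K_1(x,x)\le\delta^2$ for all $x$. Lemma 6 gives a split with $d=\lceil\gamma_T\rceil$ and $\delta\le4\sigma\sqrt{d/T}$ whenever $d\le T$. Let $\mathcal V$ be the span of the columns of $K_0$ and the constant function.

**Value of a Distribution.** For a probability vector $q$ on $\mathcal X$, define
$$\psi(q)=\sup\ \mathbb E\,G(X),$$
where the supremum is over couplings of $G\sim\mathcal N(0,K_0)$ and $X\sim q$. Under the belief $\mathcal N(\mu,s^2K_0)$, the quantity $\langle q,\mu\rangle+s\psi(q)$ is the best expected reward of a selector that sees the whole function but whose choice must have law $q$. The Thompson sampling distribution maximizes it.

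**Query Selection using Covering Designs.** Write $\|v\|_q^2=\sum_xq(x)v(x)^2$. Points $x_1,\dots,x_n$ *cover* $q$ if
$$\|v\|_q^2\le\frac{18}n\sum_{i=1}^nv(x_i)^2\qquad\text{for all }v\in\mathcal V.\tag{1}$$
Such points exist when $n\ge8(d+1)$, by Lemma 1. GR takes the first covering list in a fixed ordering of $\mathcal X^n$.

**Running Gradual Release.** Set
$$\Lambda=\lceil\log((N+3)T^2)\rceil,\quad\rho=\Lambda^{-2},\quad J=\Lambda^3,\quad n=\Big\lfloor\frac T{2\Lambda(J+1)}\Big\rfloor,$$
$$s_j^2=(1-\rho)^j,\qquad t_j=s_j^{-2}-1.$$
Ties between maximizing distributions are broken by least Euclidean norm. If $T<64\Lambda^4d$, GR returns a fixed point. Otherwise $n\ge8(d+1)$, and it proceeds as follows.

> **Algorithm 1: Gradual Release.**
>
> For each noise level $\tau=\sigma+2^i/T$, $0\le i<2\Lambda$, perform a separate run:
>
> 1. Draw $\nu\sim\mathcal N(0,K_1)$. Draw $\omega_0=0,\omega_1,\dots,\omega_J$ with independent increments $\omega_{j+1}-\omega_j\sim\mathcal N(0,(t_{j+1}-t_j)K_0)$. Let $q_0$ maximize $\psi$.
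> 2. For $j=0,\dots,J-1$:
>    - Query $n$ points that cover $q_j$. To each response at $x$, add $\nu(x)$ and fresh $\mathcal N(0,\tau^2-\sigma^2)$ noise.
>    - Fit $\hat g_j\in\mathcal V$ to these $n$ values by least squares.
>    - Put $\hat\mu_{j+1}=(1-s_{j+1}^2)\hat g_j+s_{j+1}^2\omega_{j+1}$.
>    - Let $q_{j+1}$ maximize $\langle q,\hat\mu_{j+1}\rangle+s_{j+1}\psi(q)$ over probability vectors $q\le8q_j$.
> 3. Draw a candidate from $q_J$ and query it $n$ times.
>
> Return the candidate with the largest average response in step 3.

## 4 Theoretical Analysis

**Regret Bounds under Uniform Kernel Mismatch.** We allow an additional term in the objective, which will represent the other children of a hierarchy and their interactions. The basic problem has $u=0$ and $\eta=0$.

**Assumption 1 (Sampled Objective).** We have $f=f_0+u$, where $f_0\sim\mathcal{GP}(0,k^*)$, the function $u$ is independent of $f_0$, and $\max u-\min u\le2\eta$.

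**Assumption 2 (Bounded Variance and Mismatch).** For all $x,x'$, we have $k(x,x)\le1$ and $|k^*(x,x')-k(x,x')|\le\Delta\le1$.

**Theorem 1 (Fourth-Root Regret Bound).** *Under Assumptions 1 and 2, for any $(d,\delta)$-split with $T\ge64\Lambda^4d$, GR satisfies*
$$r_T\le C\Lambda^5\Big(\sigma\sqrt{d/T}+\delta+d^{1/4}\sqrt\Delta+\eta+1/T\Big).\tag{2}$$
*For $\sigma>0$ and the split of Lemma 6, it satisfies, for every $T$,*
$$r_T\le C\Lambda^5\Big((1+\sigma)\sqrt{\gamma_T/T}+\gamma_T^{1/4}\sqrt\Delta+\eta\Big).\tag{3}$$
*Running GR on an initial part of the budget and then repeating its recommendation gives*
$$R_T\le C\Lambda^5\Big((1+\sigma)T^{2/3}\gamma_T^{1/3}+T\gamma_T^{1/4}\sqrt\Delta+T\eta\Big).\tag{4}$$

**Theorem 2 (The Fourth Root Is Necessary).** *For all $T\ge1$, $d\ge2$ and $\Delta\in(0,1]$, there are stationary kernels $k,k^*$ on a cyclic grid with $N\le(T+1)^C$ that satisfy Assumption 2, have $\operatorname{rank}K\le d$, and force*
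$$\min\{r_T,\ R_T/T\}\ge c\min\{1,\ d^{1/4}\sqrt\Delta\}$$
*for every learner when $f\sim\mathcal{GP}(0,k^*)$. This holds even if $\sigma=0$ and the learner knows $k^*$.*

**Theorem 3 (Adaptive Queries Are Necessary).** *Let $T\ge C$, $d\ge C\log^3T$ and $0<\Delta\le1/d$. There is a kernel $k$ of rank at most $d$ on $2T$ points with the following property. For every learner whose queries do not depend on its responses, some $k^*$ satisfying Assumption 2 gives*
$$r_T\ge c\sqrt{d\Delta}\,/\log^2T$$
*when $f\sim\mathcal{GP}(0,k^*)$. This holds for every recommendation rule, even if $\sigma=0$.*

**Corollary 1 (Hierarchical Kernels).** *Let $f(x)=\sum_{i=1}^mf_i(x_i)+u(x)$ on $\prod_i\mathcal X_i$. Suppose that $f_i\sim\mathcal{GP}(0,k_i^*)$, that $f_1,\dots,f_m,u$ are independent, and that $\max u-\min u\le2\eta$. Let each child kernel $k_i$ have a $(d_i,\delta_i)$-split and satisfy Assumption 2 with mismatch $\Delta_i$. Let $T=mT'$, compute $\Lambda$ from $T'$ and $\max_i|\mathcal X_i|$, and suppose $T'\ge64\Lambda^4\max_id_i$. A learner that observes only the aggregate response can achieve*
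$$r_T\le C\Lambda^5\sum_{i=1}^m\Big(\sigma\sqrt{d_i/T'}+\delta_i+d_i^{1/4}\sqrt{\Delta_i}+\eta+1/T'\Big).$$
*Conversely, for any $d_i\ge2$ and $\Delta_i\in(0,1]$, some hierarchy with $\delta_i=\eta=0$ and $|\mathcal X_i|\le(T+1)^C$ forces $r_T\ge c\sum_i\min\{1,d_i^{1/4}\sqrt{\Delta_i}\}$.*

The first term in (3) is the usual rate for a known kernel. A kernel of rank $d$ with variances at most $1$ has information gain at most $\frac d2\log(1+T/\sigma^2)$, so Theorem 2 shows that the second term is optimal up to logarithms. In the worst case, a learner who is told $k^*$ pays the same mismatch term as one who is not.

Theorem 3 shows that a sharper analysis of a fixed design could not give (3). With a correct kernel, the rate $\widetilde O(\sqrt{\gamma_T/T})$ is attained by querying points of largest posterior variance, which ignores the responses [14]. Under mismatch, every such method loses a further factor of about $d^{1/4}$.

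The fourth root enters the proof twice. First, $f_0$ is within about $d^{1/4}\sqrt\Delta+\delta$ of a Gaussian vector in $\mathcal V$. Second, fitting errors are correlated with the objective, so later queries may depend on information that the release schedule does not account for. Added noise limits this effect to about $\Delta\sqrt n/\tau$, at a statistical cost of $\tau\sqrt{d/n}$. These two terms balance at $d^{1/4}\sqrt\Delta$ as well. Full proofs are in Appendices A to C.

## 5 Conclusion

For a GP sample, the worst-case price of a uniform kernel error $\Delta$ is $\gamma_T^{1/4}\sqrt\Delta$ up to logarithms. Attaining it requires adaptive queries, and in an additive hierarchy the prices of the children add.

Some limitations remain. The logarithmic factors are large, and we make no claim about running time or practical performance. The kernel is fixed before the run, so refitting it on the same responses is not covered. Finally, (4) has the optimal mismatch term but a first term of order $T^{2/3}\gamma_T^{1/3}$. We do not know whether that term can be replaced by $\sqrt{T\gamma_T}$.

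## A Regret Analysis of Gradual Release

### A.1 Problem Setup and Notation

Write $\|v\|=\max_x|v(x)|$ and $E=K^*-K$. For centered random vectors, $\operatorname{Cov}(A,B)=\mathbb EAB^\top$. The distance $\mathcal W$ between two laws is the infimum of $\mathbb E\|A-B\|$ over their couplings. It satisfies the triangle inequality and does not increase when both laws are convolved with the same law.

By the sub-Gaussian maximal inequality, there is $\ell\in[1,C\sqrt\Lambda]$ such that
$$\mathbb Ee^{\lambda Z(x)}\le e^{\lambda^2b^2/2}\ \text{ for all }x,\lambda\quad\Longrightarrow\quad(\mathbb E\|Z\|^2)^{1/2}\le\ell b.\tag{5}$$

Mixing couplings shows that $\psi$ is concave. Also $0\le\psi\le\ell$ and $\max\psi=\mathbb E\max G$. If $q,q'$ have total variation distance $\chi$, a selector with law $q$ can be changed into one with law $q'$ on an event of probability $\chi$. Cauchy–Schwarz then gives
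$$|\psi(q)-\psi(q')|\le2\ell\sqrt\chi.\tag{6}$$
In particular, the maximizers in Algorithm 1 form nonempty compact convex sets.

We use two published results.

**Sparsification [15].** If $\sum_xv_xv_x^\top=I_r$, there are weights $\alpha_x\ge0$, at most $4r$ of them nonzero, with $I_r\preceq\sum_x\alpha_xv_xv_x^\top\preceq9I_r$.

**Hypercontractivity [16].** Let $G',G''$ be independent copies of a centered Gaussian vector, and let $G=\sqrt\rho\,G'+\sqrt{1-\rho}\,G''$. For $r>1$ and bounded measurable $\phi$,
$$\big\|\mathbb E[\phi(G)\mid G']\big\|_{L^r}\le\|\phi(G)\|_{L^{1+\rho(r-1)}}.$$

### A.2 Foundational Lemmas

**Lemma 1 (Covering Design).** *If $n\ge8(d+1)$, every $q$ is covered by some list of $n$ points.*

*Proof.* Let $\phi=(\phi_1,\dots,\phi_r)$ be an $L^2(q)$-orthonormal basis of the restriction of $\mathcal V$ to the support of $q$. Then $r\le d+1$. Sparsifying the vectors $\sqrt{q(x)}\phi(x)$ gives weights $w(x)\ge0$, at most $4(d+1)$ of them nonzero, with
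$$\|v\|_q^2\le\sum_xw(x)v(x)^2\le9\|v\|_q^2\qquad(v\in\mathcal V).$$
Taking $v=1$ gives $\sum_xw(x)\le9$. List each $x$ exactly $\lceil nw(x)/18\rceil$ times. This uses at most $n/2+4(d+1)\le n$ points and gives (1). Pad the list arbitrarily. ∎

The next lemma shows that, under a correct prior, the trust region costs almost nothing.

**Lemma 2 (Trust Region).** *Fix a probability vector $q$, a vector $v$ and $s\in(0,1]$. Let*
$$H(y)=\max_{p\le8q}\big\{\langle p,v+y\rangle+s\sqrt{1-\rho}\,\psi(p)\big\},$$
*where $p$ ranges over probability vectors. For $G'\sim\mathcal N(0,K_0)$,*
$$\mathbb EH(s\sqrt\rho\,G')\ge\langle q,v\rangle+s\psi(q)-\frac2T(\|v\|+2\ell).$$

*Proof.* Take any coupling of $G\sim\mathcal N(0,K_0)$ and $X\sim q$, and put $\phi_x(G)=\mathbb P(X=x\mid G)$. Realize $G$ as $\sqrt\rho\,G'+\sqrt{1-\rho}\,G''$, with $X$ conditionally independent of $(G',G'')$ given $G$. The law of $X$ given $G'$ is then $q'(x)=\mathbb E[\phi_x(G)\mid G']$. Since $G''$ is independent of $G'$, we have $\mathbb E[G''(X)\mid G']\le\psi(q')$. Hence
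$$\langle q,v\rangle+s\,\mathbb EG(X)\le\mathbb E\big[\langle q',v+s\sqrt\rho\,G'\rangle+s\sqrt{1-\rho}\,\psi(q')\big].\tag{7}$$

We bound the excess mass $\chi=\sum_x(q'(x)-8q(x))_+$. Points with $q(x)<e^{-\Lambda}$ contribute at most $Ne^{-\Lambda}$ to $\mathbb E\chi$. For any other point, apply hypercontractivity with $r=\Lambda$. Since $0\le\phi_x\le1$,
$$\mathbb Eq'(x)^r\le q(x)^{r/(1+\rho(r-1))}\le q(x)^{r-\rho r(r-1)}\le e^{r-1}q(x)^r.$$
Therefore
$$\mathbb E(q'(x)-8q(x))_+\le\frac{\mathbb Eq'(x)^r}{(8q(x))^{r-1}}\le e^{1-\Lambda}q(x).$$
Altogether, $\mathbb E\chi\le(N+3)e^{-\Lambda}\le T^{-2}$.

Move the excess mass to points with spare capacity. This gives a probability vector $q''\le8q$ at total variation distance $\chi$ from $q'$. By (6), replacing $q'$ by $q''$ lowers the bracket in (7) by at most $2\sqrt\chi(\|v\|+\|G'\|+\ell)$. The expectation of this loss is at most $2(\|v\|+2\ell)/T$. Take the supremum over couplings. ∎

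From now on, put
$$D=K^*-K_0=K_1+E,\qquad a^2=\delta^2+3\sqrt d\,\Delta+T^{-2}.$$

**Lemma 3 (Fourth-Root Domination).** *There is a positive definite $M$ with $-M\preceq D\preceq M$ and $M(x,x)\le a^2$ for all $x$. Consequently,*
$$\mathcal W\big(\mathcal N(0,K^*),\mathcal N(0,K_0)\big)\le2\ell a.\tag{8}$$

*Proof.* Let $a_0^2=\delta^2+3\sqrt d\,\Delta$. Fix a strictly positive probability vector $p$, and let $P=\operatorname{diag}(p)^{1/2}$. Since $K^*\succeq0$ and $\operatorname{rank}K_0\le d$, the matrix $PDP$ has at most $d$ negative eigenvalues. Let $\Pi$ project onto their eigenspaces. Because $K_1\succeq0$, their absolute values sum to
$$-\operatorname{tr}(\Pi PDP)\le-\operatorname{tr}(\Pi PEP)\le\sqrt d\,\|PEP\|_F\le\sqrt d\,\Delta.$$
Also $\operatorname{tr}(PDP)\le\delta^2+\Delta$, so the matrix absolute value satisfies $\operatorname{tr}|PDP|\le a_0^2$. Thus $M_p=P^{-1}|PDP|P^{-1}$ satisfies
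$$M_p\succeq\pm D,\qquad\sum_xp(x)M_p(x,x)\le a_0^2.\tag{9}$$

Let $\mathcal C$ be the set of diagonals of symmetric matrices that dominate both $D$ and $-D$. These matrices are positive semidefinite, so $\mathcal C$ is a closed convex subset of the nonnegative orthant. It is also stable under adding nonnegative vectors. If $a_0^2\mathbf1\notin\mathcal C$, separation gives a probability vector $p$ with $\inf_{y\in\mathcal C}\langle p,y\rangle>a_0^2$. This remains true after mixing $p$ with a small amount of the uniform distribution, which contradicts (9). So some dominating matrix has diagonal $a_0^2\mathbf1$. Add $T^{-2}I$ to obtain $M$.

Finally, $K^*+(M-D)/2=K_0+(M+D)/2$, and both added matrices lie between $0$ and $M$. By (5), each law in (8) is within $\ell a$ of the Gaussian law with this common covariance. ∎

Closeness of the priors does not by itself control what the fitting errors reveal. For that we construct a second approximation $\bar f$ of the objective. Its covariance with the modeled part is exactly $K_0$, and its covariance with the residual is at most $\Delta$ in every entry.

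**Lemma 4 (Coupling).** *On an extended probability space there are centered vectors $g,h,\bar f$, jointly Gaussian with $(f_0,\nu)$, such that:*

1. *$f_0+\nu=g+h$ and $g\in\mathcal V$;*
2. *the coordinates of $f_0-g$, $h$ and $f_0-\bar f$ have standard deviations at most $a$, $2a$ and $2a$, respectively;*
3. *$\operatorname{Cov}(g,\bar f)=K_0$ and $\operatorname{Cov}(h,\bar f)=E$.*

*They are independent of $u$, of the $\omega_j$ and of all response noise.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $M^{-1/2}\operatorname{range}(K_0)$. Then $L=M^{1/2}\Pi M^{-1/2}$ is a projection onto $\operatorname{range}(K_0)$. Draw $w\sim\mathcal N(0,M)$ independently of everything else, and define
$$g=L(f_0+w),\qquad h=f_0+\nu-g,\qquad\bar f=f_0-\nu-DM^{-1}w.$$
Part 1 and the independence claim are immediate.

Since $(I-L)K_0=0$, the covariance of $f_0-g$ is
$$(I-L)D(I-L)^\top+LML^\top\preceq(I-L)M(I-L)^\top+LML^\top=M.$$
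The covariance of $DM^{-1}w$ is $DM^{-1}D$. It is at most $M$, because $M^{-1/2}DM^{-1/2}$ has operator norm at most $1$. Together with $\delta\le a$, this proves part 2.

For part 3, compute
$$\operatorname{Cov}(g,\bar f)=L(K^*-D)=K_0,\qquad\operatorname{Cov}(h,\bar f)=K^*-K_1-K_0=E.\qquad∎$$

### A.3 Per-Stage Value Decomposition

Fix one run, with noise level $\tau$, and condition on $u$. Write $u=\bar u+u_0$, with $\bar u$ constant and $\|u_0\|\le\eta$. A modified response at $x$ equals
$$g(x)+\bar u+u_0(x)+[h(x)+\xi],\qquad\xi\sim\mathcal N(0,\tau^2).$$
Let $z_j\in\mathbb R^n$ collect the bracketed terms at stage $j$. For the analysis, define
$$\mu_j=(1-s_j^2)g+s_j^2\omega_j,\qquad\mathcal F_j=\sigma(z_0,\dots,z_{j-1},\mu_1,\dots,\mu_j).$$

Let $e_j\in\mathcal V$ be a least squares fit to the stage-$j$ values $u_0(x_i)+z_{j,i}$. By (1), two elements of $\mathcal V$ that agree on the design also agree on the support of $q_j$. On that support we therefore have $\hat g_j=g+\bar u+e_j$, and so
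$$\hat\mu_{j+1}=\mu_{j+1}+(1-s_{j+1}^2)(\bar u+e_j).\tag{10}$$
Every feasible $q_{j+1}$ is supported there. By induction, $q_j$ and the stage-$j$ design are $\mathcal F_j$-measurable.

The values of $e_j$ on the design form an orthogonal projection of its data onto a subspace of dimension at most $d+1$. The stage's noise is independent of that subspace. Thus (1), (5) and Lemma 4 give
$$\mathbb E\|e_j\|_{q_j}\le\sqrt{18}\Big(\eta+2\ell a+\tau\sqrt{(d+1)/n}\Big).\tag{11}$$

**Lemma 5 (Posterior Perturbation).** *Let $b=\Delta\sqrt{nJ}/\tau$. For $0\le j\le J$,*
$$\mathbb E\,\mathcal W\big(\operatorname{Law}(g-\omega_j\mid\mathcal F_j),\ \mathcal N(0,s_j^{-2}K_0)\big)\le\ell(7a+2b).$$

*Proof.* Put $Z=\bar f-\omega_j$. For $i\le j$, Lemma 4 gives
$$\operatorname{Cov}(\mu_i,Z)=(1-s_i^2)K_0-s_i^2t_iK_0=0.\tag{12}$$

Fix a possible list $\mathbf x$ of the queries in stages $0,\dots,j-1$, and let $z^{\mathbf x}=(h(x_i)+\xi_i)_i$. By (10), the event that the run uses $\mathbf x$ is determined by $(z^{\mathbf x},\mu_1,\dots,\mu_j)$. On that event, conditioning on $\mathcal F_j$ is therefore ordinary Gaussian conditioning on this vector.

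Let $z^\perp=z^{\mathbf x}-\mathbb E[z^{\mathbf x}\mid\mu_1,\dots,\mu_j]$. Its covariance $\Gamma$ is at least $\tau^2I$, because the noise is independent of $h$ and the $\mu_i$. By (12) and Lemma 4, the matrix $B=\operatorname{Cov}(z^\perp,Z)$ has entries $E(x_i,x)$. It has at most $nJ$ rows. Hence
$$\operatorname{Law}(Z\mid\mathcal F_j)=\mathcal N(m,\operatorname{Cov}Z-Q),\qquad Q=B^\top\Gamma^{-1}B,\qquad Q(x,x)\le b^2,$$
where $m$ and $Q$ are $\mathcal F_j$-measurable.

To bound $m$, fix $x$ and let $v=\operatorname{Var}Z(x)$. The tower property gives
$$e^{\lambda^2v/2}=\mathbb Ee^{\lambda m(x)+\lambda^2(v-Q(x,x))/2}\ge e^{\lambda^2(v-b^2)/2}\,\mathbb Ee^{\lambda m(x)}.$$
So (5) yields $\mathbb E\|m\|\le\ell b$. Subtracting $m$ and adding a conditionally independent $\mathcal N(0,Q)$ vector turns the conditional law of $Z$ into its unconditional law. Thus
$$\mathbb E\,\mathcal W\big(\operatorname{Law}(Z\mid\mathcal F_j),\operatorname{Law}Z\big)\le2\ell b.$$

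Replacing $Z$ by $g-\omega_j$ in the conditional law costs at most $\mathbb E\|g-\bar f\|\le3\ell a$. By Lemma 4 and (8), the law of $\bar f$ is within $4\ell a$ of $\mathcal N(0,K_0)$. The law of $Z$ is therefore within $4\ell a$ of $\mathcal N(0,(1+t_j)K_0)$. Add the three bounds. ∎

Now define
$$V_j=\langle q_j,\mu_j\rangle+s_j\psi(q_j),$$
and let $H_j$ be the function of Lemma 2 for $(q,v,s)=(q_j,\mu_j,s_j)$. Every $q\le8q_j$ has $|\langle q,e_j\rangle|\le8\|e_j\|_{q_j}$. The constant in (10) does not affect the maximization, so
$$V_{j+1}\ge H_j(\mu_{j+1}-\mu_j)-16\|e_j\|_{q_j}.\tag{13}$$

The increment is
$$\mu_{j+1}-\mu_j=\rho s_j^2(g-\omega_j)+s_{j+1}^2(\omega_{j+1}-\omega_j).$$
Its last term is independent of $(\mathcal F_j,g,\omega_j)$. If $g-\omega_j$ had conditional law $\mathcal N(0,s_j^{-2}K_0)$, the increment would be a centered Gaussian vector with covariance
$$(\rho^2s_j^2+\rho s_{j+1}^2)K_0=\rho s_j^2K_0,$$
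which is the law used in Lemma 2. The function $H_j$ is $\mathcal F_j$-measurable and $1$-Lipschitz for $\|\cdot\|$. Lemmas 2 and 5 therefore turn (13) into
$$\mathbb EV_{j+1}\ge\mathbb EV_j-\rho s_j^2\,\ell(7a+2b)-16\,\mathbb E\|e_j\|_{q_j}-\frac2T(\mathbb E\|\mu_j\|+2\ell).\tag{14}$$

### A.4 Main Theorem

**Lemma 6 (Split from Information Gain).** *If $\sigma>0$ and $d=\lceil\gamma_T\rceil\le T$, there is a $(d,\delta)$-split with $\delta\le4\sigma\sqrt{d/T}$.*

*Proof.* Perform $d$ steps of Cholesky elimination on $K$, always pivoting on the largest remaining diagonal entry and stopping if the remainder vanishes. Let $K_1$ be the remainder and $\delta^2$ its largest diagonal entry. If $\delta>0$, every pivot was at least $\delta^2$, so the pivot set $S$ has $\det K_S\ge\delta^{2d}$. Repeating each pivot $r=\lfloor T/d\rfloor$ times gives
$$d\ge\gamma_T\ge\tfrac12\log\det(I+r\sigma^{-2}K_S)\ge\tfrac d2\log(r\delta^2/\sigma^2).$$
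Hence $\delta^2\le e^2\sigma^2/r\le16\sigma^2d/T$. ∎

*Proof of Theorem 1.* Since $k^*(x,x)\le2$, we have $\mathbb E\|g\|\le\ell(2+a)$ and $\mathbb E\|\mu_j\|\le\ell(3+a)$. Sum (14), using (11) and $\sum_j\rho s_j^2\le1$:
$$\mathbb EV_J\ge V_0-CJ\big(\eta+\ell a+\tau\sqrt{d/n}+\ell/T\big)-2\ell b.$$
At the start, (8) gives $V_0=\max\psi\ge\mathbb E\max f_0-2\ell a$. At the end, $s_J\le1/T$ and $g-\mu_J=s_J^2(g-\omega_J)$, so
$$\mathbb E\langle q_J,f_0\rangle\ge\mathbb EV_J-C\ell(a+1/T).$$
Passing from $f_0$ to $f$ adds at most $2\eta$ to the regret. The candidate of this run therefore has expected regret at most
$$C\Lambda^{7/2}(a+\eta+1/T)+C\Lambda^3\Big(\tau\sqrt{d/n}+\frac{\Delta\sqrt n}\tau\Big).\tag{15}$$

Let $\tau_*=d^{-1/4}\sqrt{\Delta n}\le\sqrt T$. Some $i<2\Lambda$ satisfies $\tau_*\le2^i/T\le2\tau_*+1/T$. For that run, the last parenthesis in (15) is at most
$$\sigma\sqrt{d/n}+3d^{1/4}\sqrt\Delta+1/T.$$
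The $2\Lambda$ averages in step 3 have $\mathcal N(0,\sigma^2/n)$ errors, so the final selection loses at most $C\sigma\sqrt{\Lambda/n}$ against this candidate. Since $n\ge T/(8\Lambda^4)$, we obtain (2).

For (3), take $d=\lceil\gamma_T\rceil\le2\gamma_T$. If $T\ge64\Lambda^4d$, combine (2) with Lemma 6. Otherwise a fixed point has regret at most $2\sqrt{\log N}+2\eta$, which already satisfies (3).

For (4), run GR with budget $t=\min\{T,\lceil T^{2/3}\gamma_T^{1/3}\rceil\}$. Each of these rounds costs at most $\mathbb E(\max f-\min f)\le4\sqrt{\log N}+2\eta$. Each later round is bounded by (3) at budget $t$, and $\gamma_t\le\gamma_T$. ∎

## B Lower Bounds

### B.1 A Nearly Diagonal Kernel of Low Rank

**Lemma 7.** *For $N,d\ge2$, there is a stationary kernel $\kappa$ on $\mathbb Z_N$ of rank at most $d$, with $\kappa(x,x)=1$ and $|\kappa(x,x')|\le\theta:=4\sqrt{(\log N)/d}$ for $x\ne x'$.*

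*Proof.* Draw $r=\lfloor d/2\rfloor\ge d/3$ independent uniform frequencies $p_i\in\mathbb Z_N$, and put
$$\kappa(x,x')=\frac1r\sum_{i=1}^r\cos\frac{2\pi p_i(x-x')}N.$$
This kernel is positive semidefinite and has rank at most $2r$. For a nonzero difference, each summand has mean zero. Hoeffding's inequality and a union bound show that the required estimate fails with probability at most $2(N-1)N^{-8/3}<1$. ∎

### B.2 Proof of Theorem 2

Take $N=(T+1)^A$ for a large absolute integer $A$. Set
$$v=\min\{1,\Delta/\theta\},\qquad K=v\kappa,\qquad K^*=vI.$$
Both kernels are stationary, and Assumption 2 holds.

The values of $f$ are independent. Hence the successive new values met by any learner, including the value at its recommendation, are independent $\mathcal N(0,v)$ variables. There are at most $T+1$ of them. So $\mathbb Ef(\hat x)$ and every $\mathbb Ef(x_t)$ are at most $\sqrt{2v\log(T+1)}$.

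On the other hand, $\mathbb E\max f\ge c\sqrt{v\log N}$. For large enough $A$, the difference is at least a constant multiple of $\sqrt{v\log N}$, which is at least $c\min\{1,d^{1/4}\sqrt\Delta\}$. ∎

### B.3 Proof of Theorem 3

We make a true peak at an unqueried point hard to distinguish from a false one.

**The kernels.** Let $N=2T$, and let $\bar\Phi$ be the standard normal tail. Define $b$ by $N\bar\Phi(b)=\alpha$, where $\alpha>0$ is a small absolute constant. The hypotheses ensure that $b\ge4$, $b^2\le C\log T$ and $\theta b^2\le1/2$. Put
$$v=\frac\Delta{b^2\theta^2}\le1,\qquad K=v\kappa,\qquad w_x=\kappa(\cdot,x)-\mathbf1_{\{x\}},\qquad K_x^*=K+vb^2w_xw_x^\top.$$
Since $\|w_x\|\le\theta$, every $K_x^*$ satisfies Assumption 2. So does $K^*=K$. We measure function values in units of $\sqrt v$, and write $P=\mathcal N(0,\kappa)$.

Under $K_x^*$, we have $f=g+Zw_x$ with independent $g\sim P$ and $Z\sim\mathcal N(0,b^2)$. Away from $x$, the function $f$ equals $\tilde g=g+Z\kappa(\cdot,x)$, while $f(x)=g(x)$. The vector $g-g(x)\kappa(\cdot,x)$ is independent of $(g(x),Z)$. It follows that
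$$\mathbb E[f(x)\mid\tilde g]=\frac{\tilde g(x)}{1+b^2},$$
and that the law of $\tilde g$ has density $\mathcal L(\tilde g(x))$ with respect to $P$, where
$$\mathcal L(t)=(1+b^2)^{-1/2}\exp\frac{b^2t^2}{2(1+b^2)}.$$
The estimate $\bar\Phi(b)\ge ce^{-b^2/2}/b$ gives $\mathcal L(t)\ge cN/b^2$ for $t\ge b$.

**The peak events.** Define the disjoint sets
$$A_x=\Big\{g:\ b\le g(x)\le2b,\ \ g(x+1)\ge1,\ \ \max_{x'\ne x}g(x')\le b-1/b\Big\}.$$
Under $P$, condition on $g(x)=t\in[b,2b]$. Every other coordinate has mean at most $1/b$ in absolute value and variance in $[1-\theta^2,1]$. The second condition then holds with probability at least $0.1$. The third fails with probability at most $N\bar\Phi(b-2/b)\le C\alpha$, which is at most $0.05$ for small $\alpha$. Hence $P(A_x)\ge c/N$.

**The regret.** Condition on the learner's randomness and on the noise. The set $U$ of unqueried points is now fixed, with $|U|\ge N/2$. The recommendation is a function $\varphi(f)$ of the queried values. Under $K^*=K$, the regret satisfies
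$$r(K)\ge\frac1b\sum_{x\in U}P(A_x,\ \varphi\ne x).$$
Under $K_x^*$ with $x\in U$, we have $\varphi(f)=\varphi(\tilde g)$. When $\tilde g\in A_x$ and $\varphi=x$, comparison with the point $x+1$ shows that the conditional expected regret is at least $1-2b/(1+b^2)\ge1/2$. Therefore
$$r(K_x^*)\ge\frac{cN}{b^2}\,P(A_x,\ \varphi=x).$$
Combining the two bounds,
$$r(K)+\frac1N\sum_xr(K_x^*)\ge\frac c{b^2}\sum_{x\in U}P(A_x)\ge\frac{c'}{b^2}.$$
Average over the conditioned randomness and restore the units. One of these kernels gives regret at least
$$\frac{c\sqrt v}{b^2}=\frac{c\sqrt\Delta}{b^3\theta}\ge\frac{c'\sqrt{d\Delta}}{\log^2T}.\qquad∎$$

## C Regret Analysis for Additive Kernels

*Proof of Corollary 1.* Fix a reference point $x^0$. For each $i$, spend $T'$ queries running GR with kernel $k_i$, varying coordinate $i$ and holding the others at $x^0$. The objective on this slice is
$$f_i(x_i)+\Big[\sum_{l\ne i}f_l(x_l^0)+u(x_i,x_{-i}^0)\Big].$$
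The bracket is independent of $f_i$ and has oscillation at most $2\eta$, so Theorem 1 applies. The regret of the output $\hat x_i$ for $f_i$ exceeds its regret on the slice by at most $2\eta$. Recommend $(\hat x_1,\dots,\hat x_m)$. Its regret for $f$ is at most $2\eta$ plus the sum of the regrets for the $f_i$. This proves the upper bound.

For the converse, let each child be an independent instance from Theorem 2 with budget $T$. Even if every child's value is revealed at each query, the other children supply only independent randomness to the search for the maximum of $f_i$. Theorem 2 therefore applies to each coordinate, and the regrets add. ∎
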